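# Convexity, a critical exponent and global convergence of SQP for semilinear elliptic optimal control problems with nonnegative controls

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study least-squares tracking for the equation $Ay+y^r=u$ in two and three dimensions, with nonnegative controls, a nonnegative target and a lower mixed control-state or pure state bound. The operator $A$ is symmetric, with a nonnegative zeroth-order coefficient. For $1\le r\le2$ the reduced problem is shown to be strongly convex, without any smallness condition on the data. The exponent 2 is sharp: for every $r>2$, some problem of this type on the unit ball has two global solutions. Convexity is proved for a general class, which includes all smooth, increasing nonlinearities $d$ with $d(0)=0$, $d''>0$ and concave $1/d''$. For this smooth class with mixed constraints, a damped SQP method with exact Hessians converges to the global solution from every admissible control. The rate is quadratic if the active sets are separated.

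**Keywords:** optimal control, semilinear elliptic equation, convexity, global optimality, mixed control-state constraints, sequential quadratic programming.

## 1. Introduction

We ask when the following optimal control problem has only one local solution, and whether an SQP method finds it from a remote starting point:

$$\text{Minimize }\int_\Omega\psi(\xi,y(\xi))\,d\xi+\frac\nu2\|u\|_{L^2(\Omega)}^2\tag{P}$$

over $u\in L^2(\Omega)$, where

$$Ay+d(y)=u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega,\tag{1.1}$$

$$u\ge0,\qquad \varepsilon u+y\ge y_c\quad\text{in }\Omega.\tag{1.2}$$

Here $\Omega\subset\mathbb R^N$ with $N\in\{2,3\}$, $\nu>0$ and $\varepsilon\ge0$. Our model case is

$$d(y)=y^r,\qquad \psi(\xi,y)=\tfrac12\big(y-y_d(\xi)\big)^2,\qquad 0\le y_d\in L^\infty(\Omega).\tag{1.3}$$

It describes a concentration which is fed by a source $u$, consumed by a reaction of order $r$, and meant to match a profile $y_d$.

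For $\varepsilon>0$, Griesse, Metla and Rösch (2010) proved that SQP converges quadratically near a solution of (P) which satisfies a second-order sufficient condition and has separated active sets. They treat (P) as a nonconvex problem which may have several local minima, and the second-order condition is left to be checked at the unknown solution. The recent analysis of Casas and Mateos (2025) for control constraints is also local and assumes a second-order condition.

The known global results support this view. Pighin (2023) showed that for a non-affine control-to-state map, some target makes the tracking functional nonconvex, and he constructed semilinear problems with two global solutions. Christof and Hafemeyer (2022) obtained nonuniqueness in an abstract setting. Neither work imposes a sign on the target. On the positive side, Ahmad Ali, Deckelnick and Hinze (2016, 2019) proved that a stationary point is globally optimal if its adjoint state lies below a threshold depending on $\nu$, or has a suitable sign. The sign can be predicted when the target lies on the appropriate side of all admissible states.

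Our main result is that two natural sign conditions, $u\ge0$ and $y_d\ge0$, make the model problem **strongly convex for $1\le r\le2$** (Corollary 3.1). We require that $A$ be symmetric with a nonnegative zeroth-order coefficient, but there is no restriction on the size of $\Omega$, $y_d$, $y_c$, $\nu$ or $\varepsilon$. **For every $r>2$, uniqueness fails** for suitable data with the same signs on the unit ball (Theorem 4.1). To our knowledge, neither the convexity nor this threshold has been observed before.

The convexity follows from a theorem for general $d$ and $\psi$ (Theorem 3.1). It is known that the state is a pointwise concave function of the control when $d$ is convex, so that lower state bounds define a convex set; see Buchheim, Kuhlmann and Meyer (2018). The difficulty is the term $\int y^2$, since the square of a concave function need not be convex. We show that the adjoint state, although it has no sign, is bounded below by $-q(y)$ for a concave function $q$ of the state. This barrier is available because $u\ge0$.

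For the smooth problems of Theorem 3.1 with $\varepsilon>0$, the second-order condition of Griesse, Metla and Rösch therefore holds automatically. Moreover, a damped SQP method converges from every admissible control, at least R-linearly, and quadratically under their separation condition (Theorem 6.1).

Section 2 contains the assumptions and examples. Convexity is proved in Section 3 and its sharpness in Section 4. Sections 5 and 6 treat the SQP method, and Section 7 concerns the cubic nonlinearity. An estimate for potentials is deferred to the Appendix.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and $t^+=\max\{t,0\}$. We set

$$K:=\{u\in L^2(\Omega):u\ge0\},\qquad Y:=H^2(\Omega)\cap H_0^1(\Omega),$$

and recall that $Y$ is compactly embedded in $C(\overline\Omega)$. The letter $c$ denotes generic positive constants, and the argument $\xi$ is usually suppressed.

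## 2. Assumptions and the control-to-state map

Assumptions (A1) and (A2) are always in force. The other two are invoked where needed.

**Assumptions**

**(A1)** The bounded domain $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is convex or of class $C^{1,1}$. We have $\nu>0$, $\varepsilon\ge0$ and $y_c\in L^\infty(\Omega)$. If $\varepsilon=0$, some control satisfies (1.1)–(1.2).

**(A2)** $A$ is the operator of the form $a[y,v]=(A_0\nabla y,\nabla v)+(c_0y,v)$. The matrix $A_0$ is symmetric, Lipschitz continuous and uniformly positive definite, and $0\le c_0\in L^\infty(\Omega)$.

**(A3)** $d\in C^2([0,\infty))$ satisfies $d(0)=0$, $d'\ge0$ and $d''\ge0$. The function $\psi$ is measurable in $\xi$ and of class $C^2$ in $y\ge0$, and $\psi,\psi_y,\psi_{yy}$ are bounded at $y=0$. Both $d''$ and $\psi_{yy}$ are locally Lipschitz continuous in $y$, uniformly in $\xi$.

**(A4)** There is a concave, Lipschitz continuous $q:[0,\infty)\to[0,\infty)$ such that, for almost all $\xi$ and all $y\ge0$,

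$$\psi_y(\xi,y)\le q(y)d'(y)-q'(y)d(y),\qquad \psi_{yy}(\xi,y)\ge q(y)d''(y).$$

Here $q'$ is the right derivative. Since $q$ is concave and nonnegative on a half-line,

$$q'(y)\ge0,\qquad q(y)-yq'(y)\ge q(0)\ge0.\tag{2.1}$$

**Lemma 2.1.** *Let $d$ be continuous and nondecreasing on $[0,\infty)$, with $d(0)=0$. For $u\in K$, equation (1.1) has a unique nonnegative solution $y=S(u)\in Y$, and $S(u)\le A^{-1}u$. Weak convergence of controls implies uniform convergence of the states.*

*Under (A3), $S$ and the reduced objective*

$$J(u):=\int_\Omega\psi(S(u))\,d\xi+\frac\nu2\|u\|^2$$

*extend to $C^2$ maps on $L^2(\Omega)$ whose second derivatives are Lipschitz continuous on bounded sets. For $u\in K$,*

$$S'(u)=(A+d'(y))^{-1},\qquad S''(u)(h,h)=-S'(u)\big[d''(y)(S'(u)h)^2\big].\tag{2.2}$$

*The operator $S'(u)$ is self-adjoint and positive semidefinite on $L^2(\Omega)$, and it maps $K$ into $K$.*

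*Proof.* For the first part, extend $d$ by zero. The assertions follow from the theory of monotone semilinear equations (Tröltzsch, 2010, Chapter 4), $H^2$ regularity (Grisvard, 1985) and the weak maximum principle.

For the second part, continue $\psi$ to $y<0$ by its second-order Taylor polynomial. Continue $d$ by letting $d''$ fall linearly to zero on a short interval. Then $d'\ge-\eta$ on $\mathbb R$, with $\eta$ so small that $A-\eta$ is coercive. The same theory applies to $A-\eta$ and $d(y)+\eta y$. By the maximum principle, the states of controls in $K$ are unchanged. ∎

The next lemma provides objectives which satisfy (A4).

**Lemma 2.2.** *Let $d$ be as in (A3), and let $q\ge0$ be concave and Lipschitz continuous on $[0,\infty)$. Suppose that $\Psi''=qd''$ and $\Psi'(0)=0$. Then*

$$\psi(\xi,y)=\Psi(y)-b(\xi)y+b_0(\xi)$$

*satisfies (A3) and (A4) for all $b,b_0\in L^\infty(\Omega)$ with $b\ge0$.*

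*Proof.* Only the first inequality in (A4) needs an argument. We bound $q$ by its tangent at $y$:

$$\begin{aligned}\psi_y\le\Psi'(y)&\le\int_0^y\big[q(y)+q'(y)(t-y)\big]d''(t)\,dt\\&=q(y)d'(y)-q'(y)d(y)-d'(0)\big[q(y)-yq'(y)\big].\end{aligned}$$

The last bracket is nonnegative by (2.1). ∎

**Examples.** Let $d$ be as in (A3) and $0\le y_d\in L^\infty(\Omega)$.

(i) If $d''>0$ and $1/d''$ is concave, then $q=1/d''$ gives (A4) for $\psi=\frac12(y-y_d)^2$. This covers $y^2$, $(1+y)^r-1$ for $1<r\le2$, and $(1+y)\log(1+y)$. The same condition on $d$ is familiar from the tensorization of entropies (Latała and Oleszkiewicz, 2000).

(ii) For every $d$, the choice $q=1$ gives (A4) for the Bregman distance

$$\psi=d(y)-d(y_d)-d'(y_d)(y-y_d).$$

For $d(y)=y^3$, this is $(y-y_d)^2(y+2y_d)$.

## 3. Convexity and optimality conditions

We define

$$G(u):=\varepsilon u+S(u)-y_c,\qquad U_{ad}:=\{u\in K:G(u)\ge0\},\qquad \mathcal L(u,\mu):=J(u)-(\mu,G(u)).$$

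If $\varepsilon>0$, then $U_{ad}$ contains $y_c^+/\varepsilon$. Given $u,\mu\in K$ and $y=S(u)$, the adjoint state $p\in Y$ solves

$$Ap+d'(y)p=\mu-\psi_y(y).\tag{3.1}$$

Under (A3), formula (2.2) yields $\mathcal L_u(u,\mu)=\nu u-p-\varepsilon\mu$ and

$$\mathcal L_{uu}(u,\mu)(h,h)=\nu\|h\|^2+\int_\Omega\big(\psi_{yy}(y)+p\,d''(y)\big)(S'(u)h)^2\,d\xi.\tag{3.2}$$

The following estimate is the key to the paper. It holds at every nonnegative control, stationary or not. Its first step is a chain rule inequality of the type introduced by Kato (1972).

**Lemma 3.1.** *Under (A1)–(A4), the solution of (3.1) satisfies $p\ge-q(y)$ for all $u,\mu\in K$.*

*Proof.* Let $0\le v\in H_0^1(\Omega)\cap L^\infty(\Omega)$. We claim that

$$a[q(y),v]\ge-\big(q'(y)d(y),v\big).\tag{3.3}$$

Suppose first that $q$ is smooth. Then $q'(y)v\in H_0^1(\Omega)$, and the product rule gives

$$a[q(y),v]=a[y,q'(y)v]-\int_\Omega q''(y)\,v\,A_0\nabla y\cdot\nabla y\,d\xi+\int_\Omega c_0\big(q(y)-yq'(y)\big)v\,d\xi.$$

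The last two terms, taken with their signs, are nonnegative by concavity and (2.1). The first term equals $(u-d(y),q'(y)v)$. Since $u\ge0$ and $q'\ge0$, we obtain (3.3).

For general $q$, set $q_\eta(t)=\int_0^1q(t+\eta s)\omega(s)\,ds$, where $\omega\ge0$ is a mollifier supported in $(0,1)$. These functions are smooth, concave and nonnegative. As $\eta\searrow0$, we have $q_\eta(y)\rightharpoonup q(y)$ in $H^1(\Omega)$, and $q_\eta'(y)\to q'(y)$ pointwise and boundedly. Hence (3.3) persists.

Now put $w=p+q(y)$. By (3.1), (3.3) and (A4),

$$a[w,v]+(d'(y)w,v)\ge\big(\mu-\psi_y(y)+q(y)d'(y)-q'(y)d(y),\,v\big)\ge0.$$

The trace of $w$ is $q(0)\ge0$, so we may take $v=(-w)^+$. This gives $a[v,v]\le0$, and thus $w\ge0$. ∎

**Theorem 3.1.** *Let (A1)–(A4) hold.*

*(a) $\mathcal L_{uu}(u,\mu)(h,h)\ge\nu\|h\|^2$ for all $u,\mu\in K$ and $h\in L^2(\Omega)$.*

*(b) $S$ is pointwise concave on $K$, the set $U_{ad}$ is closed and convex, and $J-\frac\nu2\|\cdot\|^2$ is convex on $K$.*

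*(c) Problem (P) has exactly one local solution $u^*$ in $L^2(\Omega)$, and*

$$J(u)\ge J(u^*)+\frac\nu2\|u-u^*\|^2\quad\text{for all }u\in U_{ad}.\tag{3.4}$$

*(d) Let $\varepsilon>0$. A control $u\in U_{ad}$ equals $u^*$ if and only if there are $\lambda,\mu\in K$ with*

$$\mathcal L_u(u,\mu)=\lambda,\qquad \lambda u=0,\qquad \mu\,G(u)=0.\tag{3.5}$$

*Proof.* Lemma 3.1 and (A4) give $\psi_{yy}+pd''\ge\psi_{yy}-qd''\ge0$, so (a) follows from (3.2).

Taking $\mu=0$ in (a) proves the convexity of $J-\frac\nu2\|\cdot\|^2$. By (2.2), $S''(u)(h,h)\le0$ for $u\in K$, so the continuous maps $S$ and $G$ are concave. This proves (b). Thus (P) minimizes a continuous, strongly convex functional over a nonempty closed convex set, which gives (c).

For (d), let $w_1,w_2\in L^2(\Omega)$ and $h=w_1^++w_2^+/\varepsilon$. Since $S'(u)h\ge0$,

$$h\ge w_1,\qquad G'(u)h\ge w_2\qquad\text{for every }u\in K.\tag{3.6}$$

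Hence the constraint qualification of Zowe and Kurcyusz (1979) holds in $L^2(\Omega)^2$, and $u^*$ satisfies (3.5). Conversely, (3.5) implies that $u$ minimizes the convex function $\mathcal L(\cdot,\mu)$ over $K$. Therefore $J(u)=\mathcal L(u,\mu)\le\mathcal L(u^*,\mu)\le J(u^*)$. ∎

**Remark 3.1.** For $\varepsilon>0$, conditions (3.5) imply

$$u^*=\max\{0,\,(y_c-y^*)/\varepsilon,\,p^*/\nu\},\qquad \lambda^*+\varepsilon\mu^*=\nu u^*-p^*.$$

Thus the control and the multipliers are bounded. Since $\|S'(u^*)h\|\le c\|h\|$, part (a) verifies condition (SSC) of Griesse, Metla and Rösch (2010) for every choice of multipliers.

Powers $y^r$ need not satisfy (A3) at zero, so we treat them by approximation.

**Corollary 3.1.** *Let (A1) and (A2) hold, and let $d(y)=y^r$ with $r\ge1$. Then $S$ is pointwise concave, and $u\mapsto\int_\Omega S(u)^s\,d\xi$ is convex on $K$ for $r\le s\le r+1$. If $1\le r\le2$, assertions (b) and (c) of Theorem 3.1 hold for the model problem (1.3).*

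*Proof.* For $r=1$, $S$ is linear. For $r>1$ and $\eta>0$, put

$$d_\eta(y)=(y+\eta)^r-\eta^r,\qquad \Psi_\eta(y)=(y+\eta)^s-s\eta^{s-1}y.$$

The quotient $\Psi_\eta''/d_\eta''$ is a positive multiple of $(y+\eta)^{s-r}$, which is concave and Lipschitz continuous. By Lemma 2.2 and Theorem 3.1, the associated map $S_\eta$ is concave and $\int\Psi_\eta(S_\eta(u))$ is convex.

The maximum principle gives $|S_\eta(u)-y|\le A^{-1}|d_\eta(y)-d(y)|$ for $y=S(u)$. Hence $S_\eta(u)\to S(u)$ uniformly as $\eta\searrow0$, and both properties pass to the limit.

If $r\le2$, we may take $s=2$. As $y_d\ge0$, each term in

$$\tfrac12\|S(u)-y_d\|^2=\tfrac12\|S(u)\|^2-(y_d,S(u))+\tfrac12\|y_d\|^2$$

is convex in $u$. This gives (b), and (c) follows as before. ∎

## 4. Nonuniqueness beyond quadratic growth

We now show that superquadratic growth can destroy uniqueness even of the global solution.

**Theorem 4.1.** *Let $\Omega$ be the unit ball in $\mathbb R^N$, $N\in\{2,3\}$, and let $A=-\Delta$, $y_c=0$ and $\varepsilon\ge0$. Let $d$ be continuous and nondecreasing on $[0,\infty)$, with*

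$$0\le d(t)\le c\,(t+t^n)\ \text{ for some }n>2,\qquad \lim_{t\to\infty}d(t)/t^2=\infty.$$

*Then, for every sufficiently small $\nu>0$, there is a target $0\le y_d\in L^\infty(\Omega)$ such that (P) with $\psi=\frac12(y-y_d)^2$ has at least two global solutions.*

We use a target concentrated near a set of codimension two. The state on that set grows linearly with the mass of the control, while $\|S(u)\|^2$ grows only sublinearly.

Let $\Gamma=\{0\}$ if $N=2$, and let $\Gamma$ be the circle $\{\xi_1^2+\xi_2^2=\frac14,\ \xi_3=0\}$ if $N=3$. For $0<\rho\le\frac18$, put $T_\rho=\{\xi:\operatorname{dist}(\xi,\Gamma)<\rho\}$, so that $|T_\rho|\ge\rho^2$. If $N=3$, we call a set or function *symmetric* if it is invariant under rotations about the $\xi_3$-axis. If $N=2$, the word imposes no condition.

We write $e_F=\chi_F/|F|$. Lemma A.1 shows that, for symmetric $F\subset T_{1/8}$ of positive measure and $1\le s<\infty$,

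$$\|A^{-1}e_F\|_{L^\infty}\le c_1\log\frac1{|F|},\qquad \|A^{-1}e_F\|_{L^s}\le c(s),\qquad A^{-1}e_{T_\rho}\ge c_2\log\frac1\rho-c\ \text{ on }T_\rho.\tag{4.1}$$

The constants do not depend on $F$ or $\rho$.

*Proof of Theorem 4.1.* Since $y_c=0$, we have $U_{ad}=K$. Set

$$\ell=\log(1/\rho)\ge2,\qquad g=e_{T_\rho}/\ell,\qquad m(u)=(g,S(u)).$$

*Step 1. There is $\gamma>0$, independent of $\rho$, such that $\|S(u)\|\ge\gamma$ for all symmetric $u\in K$ with $m(u)=1$.*

Let $y=S(u)$. We may assume $\|y\|\le1$. The mean of $y$ over $T_\rho$ is $\ell$. Hence the symmetric set $F=\{\xi\in T_\rho:y\ge\ell/2\}$ satisfies

$$|F|^{1/2}\ge\int_Fy\,d\xi\ge\frac\ell2|T_\rho|\ge\rho^2.$$

Let $0<\kappa\le1/(8c_1)$ and $z=S(\kappa e_F)$. By (4.1),

$$z\le\kappa A^{-1}e_F\le4\kappa c_1\ell\le\ell/2.$$

Thus $(z-y)^+$ vanishes on $F$. Testing the difference of the state equations with this function gives

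$$\|\nabla(z-y)^+\|^2\le\big(\kappa e_F-u,(z-y)^+\big)\le0,$$

so $y\ge z$.

Next we test the equation for $z$ with $\zeta=(1-|\xi|^2)/(2N)$. This function satisfies $-\Delta\zeta=1$ and $0\le\zeta\le1$, and $\zeta\ge\frac1{10}$ on $T_{1/8}$. The growth bound for $d$ and (4.1) yield

$$\int_\Omega z\,d\xi=\kappa(e_F,\zeta)-(d(z),\zeta)\ge\frac\kappa{10}-c\int_\Omega z\,d\xi-c\kappa^n.$$

For a fixed small $\kappa$, this bounds $\int z$, and therefore $\|y\|$, from below independently of $\rho$.

*Step 2. There are $\rho$ and $\hat u\in K$ with $m(\hat u)>1$ and $\|S(\hat u)\|^2<\gamma^2m(\hat u)$.*

Let $\hat u=Me_{T_\rho}$ with $M>0$, and $\hat y=S(\hat u)$. Testing (1.1) with $\min\{1,\hat y/\eta\}$ and letting $\eta\searrow0$ gives $\int d(\hat y)\le M$. For every $\theta>0$ there is $C_\theta$ with $t^2\le\theta d(t)+C_\theta$ on $[0,\infty)$. Hence

$$\|\hat y\|^2\le\theta M+C_\theta|\Omega|.$$

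Take $\theta=\gamma^2c_2/4$, and fix $M>2/c_2$ so large that the right-hand side is less than $\gamma^2c_2M/2$. This choice does not depend on $\rho$.

By (4.1), $\|d(\hat y)\|\le\|d(MA^{-1}e_{T_\rho})\|$ is bounded independently of $\rho$. So is $\|A^{-1}d(\hat y)\|_{L^\infty}$. From $\hat y=A^{-1}\hat u-A^{-1}d(\hat y)$ and (4.1) we obtain

$$m(\hat u)\ge c_2M-c(M)/\ell.$$

We fix $\rho$ so small that $m(\hat u)\ge c_2M/2$. Both claims follow.

*Step 3. Variation of the target.*

Put $I(u)=\frac12\|S(u)\|^2+\frac\nu2\|u\|^2$. By Step 2, for all sufficiently small $\nu$,

$$I(\hat u)<\tfrac12\gamma^2m(\hat u).\tag{4.2}$$

For $y_d=tg$ with $t\ge0$, the objective equals $I(u)-t\,m(u)$ up to a constant. It has a minimizer in $K$ by Lemma 2.1 and the direct method. Suppose that this minimizer $u_t$ is unique for every $t\ge0$. Then $u_t$ is symmetric.

Comparison with $u=0$ gives $\nu\|u_t\|^2\le t^2\|g\|^2$. If $t_j\to t$, every weak accumulation point of $(u_{t_j})$ is a minimizer for $t$, and hence equals $u_t$. Therefore $t\mapsto m(u_t)$ is continuous. It vanishes at $t=0$. Comparison with $\hat u$ shows that $m(u_t)\ge m(\hat u)-I(\hat u)/t$, which exceeds 1 for large $t$.

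Thus $m(u_t)=1$ for some $t>0$. For this $t$, comparison with $0$ gives $t\ge I(u_t)$. Comparison with $\hat u$ and Step 1 then give

$$I(\hat u)\ge I(u_t)+t\big(m(\hat u)-1\big)\ge I(u_t)\,m(\hat u)\ge\tfrac12\gamma^2m(\hat u).$$

This contradicts (4.2). ∎

Together with Corollary 3.1, this determines the critical exponent.

**Corollary 4.1.** *Let $\Omega$ be the unit ball in $\mathbb R^2$ or $\mathbb R^3$, $A=-\Delta$ and $r\ge1$. The model problem (1.3) has a unique global solution for all $\nu,\varepsilon>0$, $y_c\in L^\infty(\Omega)$ and $0\le y_d\in L^\infty(\Omega)$ if and only if $r\le2$.*

Theorem 4.1 also applies to $d(y)=y^2\log(1+y)$, so even a logarithmic excess over quadratic growth is too much.

## 5. A damped SQP method

In this section and the next, (A1)–(A4) hold and $\varepsilon>0$. As in Casas and Mateos (2025), the state and the adjoint state are recomputed at each iterate. Trial points are returned to the admissible set, in the manner of feasible SQP methods (Wright and Tenny, 2004). By Theorem 3.1(a), the exact Hessian never needs to be modified.

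Given $u^k\in U_{ad}$ and $\mu^k\in K$, put $y^k=S(u^k)$ and $G_k'=\varepsilon+S'(u^k)$. Let $H_k$ be the self-adjoint operator representing $\mathcal L_{uu}(u^k,\mu^k)$. We solve

$$\begin{aligned}&\text{Minimize }(J'(u^k),v)+\tfrac12(H_kv,v)\\&\text{subject to }u^k+v\ge0,\quad G(u^k)+G_k'v\ge0.\end{aligned}\tag{QP$_k$}$$

This problem is strongly convex and $v=0$ is feasible, so it has a unique solution $v^k$. By (3.6), there are multipliers $\lambda^{k+1},\mu^{k+1}\in K$ with

$$\begin{gathered}J'(u^k)+H_kv^k=\lambda^{k+1}+G_k'\mu^{k+1},\\ \lambda^{k+1}(u^k+v^k)=0,\qquad \mu^{k+1}\big(G(u^k)+G_k'v^k\big)=0.\end{gathered}\tag{5.1}$$

If there are several, any of them may be chosen. Testing (5.1) with $v^k$ gives

$$-(J'(u^k),v^k)=(H_kv^k,v^k)+\beta_k\ge\nu\|v^k\|^2,\tag{5.2}$$

where $\beta_k:=(\lambda^{k+1},u^k)+(\mu^{k+1},G(u^k))\ge0$.

For $\tau\in(0,1]$, set $\tilde u_\tau=u^k+\tau v^k$ and $\tilde y_\tau=y^k+\tau S'(u^k)v^k$. Let $y_\tau\in Y$ solve the monotone semilinear equation

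$$Ay_\tau+d(y_\tau)=\tilde u_\tau+\varepsilon^{-1}\big[(y_c-y_\tau)^+-(y_c-\tilde y_\tau)^+\big]=:u_\tau,\tag{5.3}$$

with $d$ extended by zero to negative arguments. The next iterate is $u^{k+1}=u_{\tau_k}$, where $\tau_k$ is the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ such that

$$J(u_\tau)\le J(u^k)+\frac\tau4(J'(u^k),v^k).\tag{5.4}$$

**Lemma 5.1.** *The trial control $u_\tau$ belongs to $U_{ad}$, and*

$$\min\{\varepsilon u_\tau,\,G(u_\tau)\}=\min\{\varepsilon\tilde u_\tau,\,\varepsilon\tilde u_\tau+\tilde y_\tau-y_c\},\tag{5.5}$$

$$\|u_\tau-\tilde u_\tau\|_{L^\infty}\le c\,\tau^2\|v^k\|^2.\tag{5.6}$$

*The constant is uniform for $u^k$ and $v^k$ in bounded sets.*

*Proof.* By (5.3),

$$\varepsilon u_\tau-(y_c-y_\tau)^+=\varepsilon\tilde u_\tau-(y_c-\tilde y_\tau)^+.$$

The right-hand side equals that of (5.5). It is nonnegative because $\tau v^k$ is feasible for (QP$_k$). Hence $u_\tau\ge0$ and $y_\tau=S(u_\tau)$, which gives (5.5) and admissibility.

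Concavity of $S$ gives $\tilde y_\tau\ge S(\tilde u_\tau)\ge0$. Moreover, $A\tilde y_\tau+d(\tilde y_\tau)=\tilde u_\tau+R$, where

$$R=d(\tilde y_\tau)-d(y^k)-d'(y^k)(\tilde y_\tau-y^k),\qquad \|R\|\le c\,\tau^2\|v^k\|^2.$$

The function $y\mapsto d(y)-(y_c-y)^+/\varepsilon$ is nondecreasing, so the maximum principle yields $|\tilde y_\tau-y_\tau|\le A^{-1}|R|$. Now (5.6) follows from (5.3). ∎

## 6. Global convergence analysis

For the quadratic rate, and only for it, we use the separation condition of Griesse, Metla and Rösch (2010).

**(A5)** For some $\sigma>0$, the sets $\Sigma_1=\{u^*\le\sigma\}$ and $\Sigma_2=\{G(u^*)\le\sigma\}$ are disjoint up to a null set.

**Theorem 6.1.** *Let (A1)–(A4) hold and $\varepsilon>0$. For every $u^0\in U_{ad}$ and $\mu^0\in K$, the method of Section 5 is well defined. There are $c>0$ and $\theta\in(0,1)$, depending on the data and the starting point, such that*

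$$\|u^k-u^*\|\le c\,\theta^k.$$

*Suppose in addition that (A5) holds, and let $\lambda^*,\mu^*$ satisfy (3.5) at $u^*$. Then $E_k:=\|u^k-u^*\|+\|\mu^k-\mu^*\|$ tends to zero, and for all large $k$,*

$$\tau_k=1,\qquad E_{k+1}\le c\,E_k^2.$$

*Proof. Step 1. Uniform bounds.* By (3.4), the set $\{u\in U_{ad}:J(u)\le J(u^0)\}$ is bounded. For $u^k$ in this set, (5.2) bounds $\|v^k\|$ and $(H_kv^k,v^k)$ independently of $\mu^k$. By (5.6),

$$J(u_\tau)\le J(u^k)+\tau(J'(u^k),v^k)+c\,\tau^2\|v^k\|^2.$$

In view of (5.2), the test (5.4) is passed by all $\tau$ below a fixed threshold. By induction, the iterates stay in this set and $\tau_k\ge\underline\tau>0$.

The functions $\lambda^{k+1}$ and $S'(u^k)\mu^{k+1}$ are nonnegative, so (5.1) gives

$$0\le\varepsilon\mu^{k+1}\le J'(u^k)+H_kv^k.$$

We also have $\|H_kv^k\|^2\le\|H_k\|\,(H_kv^k,v^k)$ and $\|H_k\|\le c(1+\|\mu^k\|)$. Thus $\|\mu^{k+1}\|\le c(1+\|\mu^k\|)^{1/2}$. It follows that $(\mu^k)$ is bounded, and $\|H_k\|\le\bar H$ for some $\bar H\ge\nu$.

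*Step 2. Linear convergence.* Since $G$ is concave, $u^*-u^k$ is feasible for (QP$_k$). So is $s(u^*-u^k)$ with $s=\nu/\bar H$. The optimality of $v^k$ and the strong convexity of $J$ give

$$(J'(u^k),v^k)\le s\Big[(J'(u^k),u^*-u^k)+\frac\nu2\|u^*-u^k\|^2\Big]\le-s\big(J(u^k)-J(u^*)\big).$$

By (5.4), each step reduces $J(u^k)-J(u^*)$ at least by the factor $1-s\underline\tau/4$. With (3.4), this proves the first assertion. From (5.2) and (5.4) we also obtain $v^k\to0$.

*Step 3. Separation of the multipliers.* Write $\tilde u^k,\tilde y^k,\hat u^k$ for $\tilde u_\tau,\tilde y_\tau,u_\tau$ at $\tau=1$, and put $\tilde G^k=\varepsilon\tilde u^k+\tilde y^k-y_c$. Let $p^k$ be the adjoint state for $(u^k,\mu^k)$. The first equation of (5.1) reads $\nu\tilde u^k-\tilde p^k=\lambda^{k+1}+\varepsilon\mu^{k+1}$, where

$$\tilde p^k=S'(u^k)\Big[\mu^{k+1}-\psi_y(y^k)-\big(\psi_{yy}(y^k)+p^kd''(y^k)\big)S'(u^k)v^k\Big].$$

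By complementarity,

$$\tilde u^k=\max\{0,\,(y_c-\tilde y^k)/\varepsilon,\,\tilde p^k/\nu\}.$$

Both $\tilde y^k$ and $\tilde p^k$ are bounded in $Y$, so $(\tilde u^k)$ is relatively compact in $L^\infty(\Omega)$. Its $L^2$ limit is $u^*$. Using (5.6), we conclude that $\tilde u^k,\hat u^k\to u^*$ and $\tilde G^k,G(\hat u^k)\to G(u^*)$ in $L^\infty(\Omega)$.

Assume (A5) and let $k$ be large. Then $\tilde u^k,\hat u^k>0$ outside $\Sigma_1$, and $\tilde G^k,G(\hat u^k)>0$ outside $\Sigma_2$. Consequently $\lambda^{k+1},\lambda^*$ vanish outside $\Sigma_1$, and $\mu^{k+1},\mu^*$ vanish outside $\Sigma_2$.

Where $\lambda^{k+1}>0$, the minimum in (5.5) for $\tau=1$ is zero and $G(\hat u^k)>0$, so $\hat u^k=0$. The same argument applies to $\mu^{k+1}$. Hence

$$\lambda^{k+1}\hat u^k=0,\qquad \mu^{k+1}G(\hat u^k)=0.\tag{6.1}$$

*Step 4. Error of the subproblem solution.* Put $\delta u=\tilde u^k-u^*$, $\delta\lambda=\lambda^{k+1}-\lambda^*$ and $\delta\mu=\mu^{k+1}-\mu^*$. Subtracting (3.5) from (5.1) and expanding at $u^k$ gives

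$$H_k\delta u=\delta\lambda+G_k'\delta\mu+R_1,\qquad G_k'\delta u=\tilde G^k-G(u^*)+R_2,$$

with $\|R_1\|+\|R_2\|\le c\|u^k-u^*\|E_k$.

By Step 3, $(\delta\lambda,\delta\mu)=0$. Testing the first equation with $\delta\mu$ therefore yields

$$\varepsilon\|\delta\mu\|\le\bar H\|\delta u\|+\|R_1\|.$$

Complementarity gives $(\delta\lambda,\delta u)\le0$ and $(\delta\mu,\tilde G^k-G(u^*))\le0$. Testing with $\delta u$ thus yields

$$\nu\|\delta u\|^2\le\|R_1\|\,\|\delta u\|+\|R_2\|\,\|\delta\mu\|.$$

These two inequalities imply

$$\|\delta u\|+\|\delta\mu\|\le c\|u^k-u^*\|E_k.\tag{6.2}$$

Since $(E_k)$ is bounded, it follows that $\mu^k\to\mu^*$ and $\|v^k\|\le c\|u^k-u^*\|$.

*Step 5. Acceptance of the full step.* Let $\Lambda(u)=\mathcal L(u,\mu^{k+1})-(\lambda^{k+1},u)$. Then

$$\Lambda(u^k)=J(u^k)-\beta_k,\qquad \Lambda'(u^k)=-H_kv^k,\qquad \|\Lambda''(u^k)-H_k\|\to0.$$

By (6.1), $\Lambda(\hat u^k)=J(\hat u^k)$. A Taylor expansion, together with (5.6) and (5.2), gives

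$$J(\hat u^k)-J(u^k)=-\beta_k-\tfrac12(H_kv^k,v^k)+o(\|v^k\|^2)\le\tfrac12(J'(u^k),v^k)+o(\|v^k\|^2).$$

By (5.2) again, $\tau=1$ satisfies (5.4) for large $k$. Finally, (6.2) and (5.6) give $E_{k+1}\le cE_k^2+c\|v^k\|^2\le cE_k^2$. ∎

We do not claim global convergence for the undamped iteration, and the constants in Theorem 6.1 depend on $\varepsilon$.

## 7. Remark on the cubic nonlinearity

The common test case $d(y)=y^3$ lies above the critical exponent. Theorems 3.1 and 6.1 apply to it if the misfit is measured as in Example (ii). For the least-squares misfit, uniqueness survives at least for constant targets.

**Proposition 7.1.** *Let (A1) hold, with $A=-\Delta$, $d(y)=y^3$, $y_c=0$ and $\psi=\frac12(y-b)^2$ for a constant $b>0$. Then (P) has exactly one local solution.*

*Proof.* A global solution exists by the direct method. Every local solution satisfies $\nu u=p^+$, where $-\Delta p+3y^2p=b-y$. The function

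$$W=\tfrac12(y-b)^2+\frac{(p^+)^2}{2\nu}\in H^2(\Omega)$$

equals $b^2/2$ on $\partial\Omega$. The state and adjoint equations give

$$-\Delta W\le y^2\big[y(b-y)-3\nu u^2\big].$$

Where $W>b^2/2$, we have $\nu u^2>y(2b-y)\ge y(b-y)$, so the right-hand side is nonpositive. Testing with $(W-b^2/2)^+$ shows that $W\le b^2/2$. Hence $0\le y\le2b$. Furthermore,

$$(-\Delta+3y^2)\Big(p+\frac1{12b}\Big)=\frac{(y-2b)^2}{4b}\ge0,$$

so $p\ge-1/(12b)$. At every point of $\Omega$, the function $h(t)=\frac12(t-b)^2+p\,t^3$ is therefore convex on $[0,2b]$.

Let $\bar u$ be another local solution. Its state $\bar y$ also takes values in $[0,2b]$. The state and adjoint equations yield

$$J(\bar u)-J(u)=\frac\nu2\|\bar u-u\|^2+(\nu u-p,\bar u-u)+\int_\Omega\big[h(\bar y)-h(y)-h'(y)(\bar y-y)\big]\,d\xi.$$

The last two terms are nonnegative. Exchanging $u$ and $\bar u$ shows that $u=\bar u$. ∎

## Appendix A. An estimate for potentials

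**Lemma A.1.** *In the setting of Section 4, the estimates (4.1) hold.*

*Proof.* For $N=2$, let $k(\xi,\eta)$ be the Green function and $\delta(\xi,\eta)=|\xi-\eta|$. For $N=3$, let $k$ be the average of the Green function over all rotations of $\eta$ about the $\xi_3$-axis, and let $\delta(\xi,\eta)$ be the distance from $\xi$ to the orbit of $\eta$. For symmetric $F$,

$$A^{-1}e_F(\xi)=\frac1{|F|}\int_Fk(\xi,\eta)\,d\eta.$$

In both dimensions, $\delta(\xi,\eta)=\delta(\eta,\xi)\le2$ and

$$|\{\eta\in\Omega:\delta(\xi,\eta)<t\}|\le c\,t^2.\tag{A.1}$$

We claim that, for $\eta\in T_{1/8}$,

$$0\le k\le c\log(4/\delta)\ \text{ for }\xi\in\Omega,\qquad k\ge c_2\log(1/\delta)-c\ \text{ for }\xi\in T_{1/8}.\tag{A.2}$$

For such $\eta$, the Green function differs from the fundamental solution by a uniformly bounded function. This settles $N=2$.

For $N=3$, let $s,s'$ be the distances of $\xi,\eta$ from the axis, so that $\frac38\le s'\le\frac58$. The squared distance from $\xi$ to the point of the orbit at relative angle $\varphi\in[-\pi,\pi]$ is

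$$\delta^2+4ss'\sin^2(\varphi/2).$$

If $s<\frac14$, then $\delta\ge\frac18$ and $k$ is bounded. If $s\ge\frac14$, the squared distance is comparable to $\delta^2+\varphi^2$. The integral of $(\delta^2+\varphi^2)^{-1/2}$ over $[-\pi,\pi]$ is comparable to $\log(4/\delta)$. This proves (A.2).

To obtain the first estimate in (4.1), split the integral over $F$ at $\delta=|F|^{1/2}$ and use (A.1), (A.2) and $|F|\le\frac12$. By (A.1) and (A.2), $\|k(\cdot,\eta)\|_{L^s}$ is bounded uniformly for $\eta\in T_{1/8}$, so Minkowski's inequality gives the second estimate. The third follows from (A.2), since $\delta\le2\rho$ on $T_\rho\times T_\rho$. ∎
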